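# Private Rate-Constrained Optimization at the Unconstrained Rate, up to an Optimal Additive Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Group fairness requirements, and many other requirements on a classifier, constrain its prediction rates on subpopulations. Yaghini et al. (2026) showed that such problems can be solved under differential privacy to stationarity error $\tilde O((\sqrt d/N)^{1/3}+(K/N)^{1/4})$. Here $d$ is the dimension, $K$ is the number of classes, and $N=n\varepsilon$, with $n$ the smallest group size. We improve this to $\tilde O((\sqrt d/N)^{2/3}+N^{-1/2})$, in expected polynomial time for any fixed number of constraints. The first term is the best known polynomial-time rate without constraints. We prove that the second is necessary, already for one constraint in one dimension, so the rate is optimal up to logarithms when $d\le\sqrt N$. For arbitrarily many constraints we obtain $\tilde O((\sqrt d/N)^{2/3}+N^{-2/5})$ in polynomial time. The main idea is to guess the constraint values by nested private selection, and to measure them precisely only polylogarithmically many times.

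## 1 Introduction

Demographic parity, equalized odds and limits on the false negative rate are all *rate constraints*: linear inequalities between a model's prediction frequencies on parts of the data (Cotter et al., 2019). They arise in hiring, lending and medicine, where the training records also call for differential privacy (DP). The penalty for violating a rate constraint is nonsmooth and is not an average over records, so the usual guarantees for private learning do not cover it.

Yaghini et al. (2026) gave a general private method, RaCO-DP, which runs gradient descent-ascent using noisy histograms. Their main theorem says that some iterate is approximately stationary for the penalized objective. We know of no later improvement. Their exponent $1/3$ is half of the exponent $2/3$ available without constraints (Arora et al., 2023; Tran and Cutkosky, 2022), which leaves open how much the constraints really cost.

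We prove the following bounds for $J$ constraints, up to logarithms and problem constants.

| Result | Stationarity error | Running time |
|---|---|---|
| Yaghini et al. (2026) | $(\sqrt d/N)^{1/3}+(K/N)^{1/4}$ | polynomial |
| Theorem 5.2(a) | $(\sqrt d/N)^{2/3}+N^{-2/5}$ | polynomial |
| Theorem 5.2(b) | $J^2(\sqrt d/N)^{2/3}+N^{-1/2}$ | expected polynomial for fixed $J$ |
| Theorem 5.2(c) | $(\sqrt d/N)^{2/3}+N^{-1/2}+J(\sqrt d+J)/N$ | no bound claimed |
| Theorem 5.3 (lower bound) | $N^{-1/2}$ | any |

Our bounds do not depend on $K$, and they hold for the point that the algorithm outputs.

The obstacle is that stationarity at level $\alpha$ requires gradients to accuracy $\alpha$, but constraint values to accuracy $\alpha^2$. Maintaining that precision along the whole trajectory gives the term $N^{-2/5}$. To reach $N^{-1/2}$, we guess the values instead. A guess that lets the descent continue long enough produces real progress even if it is wrong, and private selection charges little for discarded guesses. If every guess fails, then so does the correct one. A few precise measurements then trace that failure to a stationary point.

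## 2 Background

### 2.1 Differential Privacy

Datasets have a public size, and neighbors differ in one record. A mechanism is $(\varepsilon,\delta)$-DP if its output laws on neighbors satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. It is $z$-zCDP if their Rényi divergence of every order $t>1$ is at most $tz$. Both notions are preserved by post-processing, and their parameters add under adaptive composition. We also use the following facts.

**(P1)** Gaussian noise of standard deviation $\sigma$ makes a statistic of $\ell_2$-sensitivity $\Delta$ satisfy $\Delta^2/(2\sigma^2)$-zCDP. Pure $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP. For $t\ge z$, $z$-zCDP implies $(3\sqrt{zt},e^{-t})$-DP (Bun and Steinke, 2016).

**(P2)** If $\varepsilon\sqrt m\le1$ and $t\ge1$, an adaptive composition of $m$ mechanisms that are $(\varepsilon,\delta)$-DP is $(4\varepsilon\sqrt{mt},\,m\delta+e^{-t})$-DP (Dwork and Roth, 2014, Theorem 3.20).

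**(P3)** Laplace noise of scale $1/\mu$ makes a statistic of $\ell_1$-sensitivity $\Delta$ satisfy $\mu\Delta$-DP. If each score $U(s)$ has sensitivity $\Delta$, drawing $s$ with probability proportional to $e^{-\mu U(s)}$ is $2\mu\Delta$-DP (Dwork and Roth, 2014, Chapter 3).

### 2.2 Rate Constraints and the Lagrangian

We use the model of Yaghini et al. A public map $q(x)\in[Q]$ partitions the dataset $D$ into groups $D_1,\dots,D_Q$. For nonempty $I\subseteq[Q]$, let $D_I=\bigcup_{q\in I}D_q$. The model has parameter $\theta\in\mathbb R^d$, logits $h(\theta;x)\in\mathbb R^K$ and predictions $p(\theta;x)=\operatorname{softmax}(\tau h(\theta;x))$. For $j\in[J]$, the $j$th constraint is $\Gamma_j(\theta)\le\gamma_j$, where

$$\Gamma_j(\theta)=\sum_{I\in\mathcal I_j}\sum_{y=1}^K\frac{c_{j,I,y}}{|D_I|}\sum_{x\in D_I}p_y(\theta;x).$$

The families $\mathcal I_j$, the coefficients $c_j$ and the slacks $\gamma_j$ are public. Let $\ell(\theta)$ be the average of $\ell(\theta;x)$ over $D$. Maximizing the Lagrangian over a compact convex set $\Lambda\subset\mathbb R_+^J$ gives the objective

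$$\Phi(\theta)=\ell(\theta)+g(\Gamma(\theta)),\qquad g(v)=\max_{\lambda\in\Lambda}\langle\lambda,v-\gamma\rangle .$$

**Assumption 2.1.** The loss $\ell(\cdot;x)$ and each logit $h_y(\cdot;x)$ are Lipschitz and smooth, uniformly over records. We are given public bounds on these constants, on $\tau$, $\max_j\|c_j\|_1$ and $\max_{\lambda\in\Lambda}\|\lambda\|_1$, and on the gap $\ell(\theta_0)-\inf\ell$ at a public point $\theta_0$. Every group has at least $n$ records, where $n\le|D|$ is public.

The bounds other than $n$ are the *problem constants*. The conditions on the gap and the group sizes are used only for utility. Throughout, $\varepsilon\le1$, $\delta,\rho\in(0,1/2]$, and

$$N=n\varepsilon\ge2,\qquad \iota=\Big\lceil\log\frac{16(J+1)QN}{\delta\rho}\Big\rceil .$$

The notation $O$ hides problem constants, and $\tilde O$ also hides powers of $\iota$.

## 3 Private Local Models of Rate Constraints

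**Normalization.** Let $\phi(\theta;x)=(\ell(\theta;x),\ \mathbf e_{q(x)}\otimes p(\theta;x))\in\mathbb R^{1+QK}$. Summing its last $QK$ coordinates over $D$ gives the histogram of Yaghini et al. After a rescaling that depends only on problem constants (Appendix C.5), we may assume:

- $\|\nabla\phi(\theta;x)\|_F\le1$, and $\nabla\phi(\cdot;x)$ is 1-Lipschitz in Frobenius norm;
- $\|c_j\|_1\le1/2$ and $\ell(\theta_0)-\inf\ell\le1$;
- $\Lambda$ lies in the unit $\ell_1$ ball, so $g$ is 1-Lipschitz for $\|\cdot\|_\infty$.

**Group sizes.** Each algorithm first releases $\hat n_q=\max\{n,\ |D_q|+\operatorname{Lap}(4/\varepsilon)\}$ for all $q$. This is $\varepsilon/2$-DP. Let $f_j$ be $\Gamma_j$ with each denominator $|D_I|$ replaced by $\hat n_I=\sum_{q\in I}\hat n_q$. Then

$$F(\theta):=(\ell(\theta),f(\theta))=W\sum_{x\in D}\phi(\theta;x)$$

for a matrix $W$ that is now public. Since $\hat n_I\ge|I|n$, every row of $W$ has Euclidean norm at most $1/n$.

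We write $\mathsf Z(\sigma)$ for a fresh copy of $WZ$, where $Z$ has independent $\mathcal N(0,\sigma^2)$ entries. When it is added to a Jacobian, $Z$ has $d$ columns. When it is added to a value of $f$, $Z$ has one column and the loss row is dropped.

**States.** A *state* $s=(\theta,v,A)$ consists of a point, a value $v\in\mathbb R^J$ standing in for $f(\theta)$, and a matrix $A$ standing in for $\nabla F(\theta)$. Let $A_0$ be the loss row of $A$ and $\bar A$ the remaining rows. The *offset* and the *Jacobian error* of $s$ are

$$u(s)=v-f(\theta),\qquad \operatorname{err}(s)=\max_{0\le j\le J}\|A_j-\nabla F_j(\theta)\|_2 .$$

The basic measurement is

$$\mathrm{Fresh}_\sigma(\theta)=\big(\theta,\ f(\theta)+\mathsf Z(\sigma),\ \nabla F(\theta)+\mathsf Z(\sigma)\big).$$

**Steps.** Fix a step length $\eta$ with $4\iota/N\le\eta^2\le1$, and a slope $a>0$. A state predicts that the step $w$ decreases the objective by

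$$m_s(w)=g(v)-g(v+\bar Aw)-A_0w .$$

This function is concave. Let $w_s$ maximize it over $\|w\|\le\eta$ to within $\eta^2$, by a fixed deterministic rule, and put $\pi(s)=m_s(w_s)$. The state is *open* if $\pi(s)\ge a\eta$, and *blocked* otherwise. Given $s$, none of this uses the data.

## 4 Private Optimization by Guessing Constraint Values

We begin with an algorithm that measures the constraint values, and then replace most of the measurements by guesses. An algorithm that ends without an output returns $\theta_0$.

### 4.1 Tracking the Values

**Algorithm 1.** Take $1/\eta$ to be an integer, $a=6\eta$ and $\sigma=32\sqrt{\iota/\eta}/\varepsilon$. For $t=0,\dots,4/\eta^2-1$:

1. If $1/\eta$ divides $t$, set $s_t=\mathrm{Fresh}_\sigma(\theta_t)$. Otherwise set $s_t=(\theta_t,v_t,A_t)$, with
$$v_t=v_{t-1}+f(\theta_t)-f(\theta_{t-1})+\mathsf Z(\sigma\sqrt\eta),$$
$$A_t=A_{t-1}+\nabla F(\theta_t)-\nabla F(\theta_{t-1})+\mathsf Z(\sigma\sqrt\eta).$$
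2. If $s_t$ is blocked, output $\theta_t$. Otherwise set $\theta_{t+1}=\theta_t+w_{s_t}$.

### 4.2 Guessing the Values

Fix an integer $M\ge2$. Let $r_k=M^k\eta$, and let $L$ be the largest index with $r_L\le1$. Thus $r_L>1/M$ and $L+1\le\iota$. Put

$$a=(3L+7)\eta,\qquad T=\lceil4/(\eta r_L)\rceil,\qquad \sigma'=36\iota^{5/2}/\varepsilon .$$

The guesses at level $k$ around $s=(\theta,v,A)$ form the grid

$$G_k(s)=\Big\{\big(\theta,\ v+\tfrac{\eta r_k}{4M}\,\mathbf i,\ A\big):\ \mathbf i\in\{-4M,\dots,4M\}^J\Big\},$$

of size $|G|=(8M+1)^J$. For $\|w\|\le r_k$, the operation $\mathrm{Carry}_k(s,\theta+w)$ returns the state $(\theta+w,\tilde v,\tilde A)$ with

$$\tilde v=v+\bar Aw+\big[f(\theta+w)-f(\theta)-\nabla f(\theta)w\big]+\mathsf Z(\sigma r_k),$$
$$\tilde A=A+\nabla F(\theta+w)-\nabla F(\theta)+\mathsf Z(\sigma).$$

We define two mutually recursive procedures, Run and Guess.

- **$\mathrm{Run}_0(s)$** returns $\theta+w_s$ if $s$ is open, and fails otherwise.
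- **$\mathrm{Run}_k(s)$**, for $k\ge1$, starts at $\theta^0=\theta$. For $i=0,\dots,M-1$, it computes $s_i=\mathrm{Carry}_k(s,\theta^i)$ and $\theta^{i+1}=\mathrm{Guess}_{k-1}(s_i)$. If that call returns $\bot$, it stops and fails with *witness* $s_i$. If no call returns $\bot$, it returns $\theta^M$.
- **$\mathrm{Guess}_k(s)$** repeats the following until it returns. With probability $\omega_k$, return $\bot$. Otherwise draw $s'$ uniformly from $G_k(s)$ and call $\mathrm{Run}_k(s')$. If this gives a point, return that point.

By induction, a point returned at level $k$ always lies within $r_k$ of $\theta$. Hence every call to Carry is valid.

**Algorithm 2.** Make $\iota$ independent attempts, each starting from $\theta_0$, and output the first accepted point. An attempt has three stages.

1. **Descent.** For up to $T$ rounds, set $s=\mathrm{Fresh}_\sigma(\theta)$ and call $\mathrm{Guess}_L(s)$. If it returns a point, move there. If it returns $\bot$, go to stage 2. Abort if all $T$ rounds return points.
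2. **Zoom.** For $k=L,\dots,1$, call $\mathrm{Fresh}_{\sigma'}$ at the point of $s$, obtaining a value $\hat v$. Choose the state $s'\in G_k(s)$ whose value is closest to $\hat v$ in $\|\cdot\|_\infty$. Call $\mathrm{Run}_k(s')$ and replace $s$ by its witness. Abort if there is no witness.
3. **Test.** Accept the point $\theta$ of $s$ if $\pi(\mathrm{Fresh}_{\sigma'}(\theta))<(a+16\eta)\eta$.

With a sufficiently large absolute integer $C_0$, the parameters are

$$\kappa=C_0J\iota,\qquad M=144\kappa,\qquad \sigma=\frac{160(M\iota)^{3/2}}{\varepsilon\sqrt\eta},$$
$$\zeta=\frac1{8\iota},\qquad \omega_L=\frac{\zeta^2}{T|G|},\qquad \omega_k=\frac{\zeta^2}{M|G|}\quad(k<L).$$

Each level of nesting multiplies the privacy cost of the levels below by about $\sqrt{M\kappa}$. Their sensitivity, however, is smaller by a factor $M$. Taking $M$ of order $\kappa$ therefore stops the overhead from compounding.

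### 4.3 Scoring the Guesses

Without a limit on computation, we can take $M=2$ and select guesses by a score. Keep $r_k$, $L$, $a$, $T$, $\sigma'$, the grids and Carry as defined above, with

$$M=2,\qquad \mu=48(J+\iota),\qquad \kappa=256\mu^2,\qquad \sigma=800\big(\sqrt{\iota/\eta}+\sqrt\kappa\big)/\varepsilon .$$

Now $\mathrm{Run}_0(s)$ always returns $\theta+w_s$, while $\mathrm{Run}_k$ is defined as before for $k\ge1$. The procedure $\mathrm{Guess}_k(s)$ draws one $s'\in G_k(s)$ with probability proportional to $e^{-\mu U_k(s')}$, and returns $\mathrm{Run}_k(s')$.

The score $U_k\in[0,1]$ measures the risk of reaching a blocked state. Let $U_0(s)$ be the indicator that $s$ is blocked, and put $V_k(s)=\min_{s'\in G_k(s)}U_k(s')$. For $k\ge1$, let $\Pi_k(s)$ be the law of a uniformly random one of the two states $s_0,s_1$ created by $\mathrm{Run}_k(s)$. Define

$$U_k(s)=\chi\Big(\frac1\kappa\log\mathbb E_{\Pi_k(s)}\,e^{\kappa V_{k-1}}\Big),\qquad \chi(t)=\min\Big\{1,\ \tfrac43\big(t-\tfrac18\big)_+\Big\}.$$

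This recursion is well founded, because $\mathrm{Run}_k$ uses only the scores below level $k$.

**Algorithm 3.** Make one attempt of Algorithm 2, with three changes.

1. In each descent round, go to the zoom if $V_L(s)+\operatorname{Lap}(1/\mu)>1/2$. Otherwise move to $\mathrm{Guess}_L(s)$.
2. In the zoom, after choosing $s'$, draw the next state from the law proportional to $e^{\kappa V_{k-1}}\,d\Pi_k(s')$. This draw replaces the call to Run.
3. Output the final point without a test.

**Theorem 4.1.** *Algorithms 1, 2 and 3 are $(\varepsilon,\delta)$-DP.*

Appendix A gives the proof. The guarantee concerns the output. The discarded trials and the running time of Algorithm 2 are not released.

## 5 Convergence and Utility Analysis

The function $\Phi$ is weakly convex but need not be differentiable. We measure utility as Yaghini et al. do.

**Definition 5.1.** A point $\theta$ is *$(\alpha,\nu)$-stationary* if $\Phi$ has a subgradient of norm at most $\alpha$ at some $\theta'$ with $\|\theta'-\theta\|\le\nu$.

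**Theorem 5.2.** *Under Assumption 2.1, there is a choice of $\eta$ for which the output is $(\alpha,\alpha)$-stationary with probability at least $1-\rho$, with the following values of $\alpha$.*

*(a) Algorithm 1 makes $O(N)$ iterations and achieves*
$$\alpha=O\bigg(\Big(\frac{\sqrt{d\iota}}{N}\Big)^{2/3}+\Big(\frac{\iota}{N}\Big)^{2/5}\bigg).$$

*(b) Algorithm 2 makes $(JN\iota)^{O(J)}$ measurements and step computations in expectation, and achieves*
$$\alpha=\tilde O\bigg(J^2\Big(\frac{\sqrt d}{N}\Big)^{2/3}+\frac1{\sqrt N}\bigg).$$

*(c) Algorithm 3 achieves*
$$\alpha=\tilde O\bigg(\Big(\frac{\sqrt d}{N}\Big)^{2/3}+\frac1{\sqrt N}+\frac{J(\sqrt d+J)}{N}\bigg).$$

A measurement takes one pass over the data, and a step computation is a convex program. The running times in the introduction follow whenever the model, its derivatives and linear optimization over $\Lambda$ can be computed efficiently. If a proof calls for $\eta>1$, we output $\theta_0$ instead. The bound is then trivial, because the normalized $\Phi$ is 2-Lipschitz.

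The term $N^{-1/2}$ cannot be improved.

**Theorem 5.3.** *Let $d\ge1$, $\varepsilon\le1$, $\delta\le\varepsilon/10$ and $N\ge4$. There is a problem with $J=Q=1$, $K=2$ and absolute problem constants that has the following property. For every $(\varepsilon,\delta)$-DP algorithm, there is a dataset of size $n$ on which the output fails to be $(\alpha,\alpha)$-stationary with probability at least $1/6$, where $\alpha=1/(23\sqrt N)$.*

Consequently, for $\delta\le\varepsilon/10$, the minimax rate is $\tilde\Theta(N^{-1/2})$ whenever $d\le\sqrt N$ and $J\le N^{1/4}$. For fixed $J$, Algorithm 2 attains it in expected polynomial time. In fixed dimension, a single rate constraint thus makes private stationarity polynomially harder than the unconstrained problem. Both theorems are proved in Appendix C.

## 6 Related Work

The closest work is Yaghini et al. (2026), from which we take the problem, the utility measure and the use of one histogram for all constraints. Three other lines of work are relevant.

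The first concerns private stationary points of smooth objectives. Arora et al. (2023) and Tran and Cutkosky (2022) obtained the exponent $2/3$ by variance reduction. Lowy et al. (2024) improved it for $d<N$ using the exponential mechanism, given a bounded set that contains a near-minimizer. The exponent $2/3$ has since been reached for nonconvex–strongly-concave problems (Zhang et al., 2025; Xu et al., 2026a) and for robust optimization with a fixed divergence penalty (Xu et al., 2026b). The maximized objective is smooth in those settings, whereas ours is not. Results for nonsmooth weakly convex losses (Bassily et al., 2021) assume that the objective decomposes over records.

The second concerns non-private composite optimization. Our step is a trust-region form of the classical prox-linear step. Zhang and Xiao (2022) combine prox-linear steps with variance reduction, using $O(\alpha^{-5})$ value samples and $O(\alpha^{-3})$ Jacobian samples. Algorithm 1 is a fairly direct private counterpart, built on the SPIDER estimator (Fang et al., 2018) as privatized by Arora et al. The first-order correction in Carry also comes from Zhang and Xiao.

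The third concerns private selection. In Algorithm 2, Guess is a version of the thresholding procedure of Liu and Talwar (2019), and Lemma A.1 is their argument. They also use the low sensitivity of a private mechanism's log-probabilities, which underlies our scores. What we add is the selection of constraint values at nested scales, and the zoom that turns a failed selection into a stationary point.

## 7 Conclusion

A fixed number of rate constraints adds only $\tilde O(N^{-1/2})$ to the best known polynomial-time unconstrained rate, and a term of this order is necessary. We do not prove that the dimension-dependent term is optimal. It also remains open whether $N^{-2/5}$ can be replaced by $N^{-1/2}$ in Theorem 5.2(a), with time polynomial in $J$.

## A Privacy Analysis

Fix the released sizes, and hence $W$. To prove Theorem 4.1, it suffices to show that the rest of each algorithm is $(\varepsilon/2,\delta)$-DP.

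Every measurement post-processes noisy sums over records. In Fresh, the histogram has sensitivity $\sqrt2$ and the Jacobian sum has sensitivity $2$. In $\mathrm{Carry}_k$, one record contributes at most $r_k$ to the Jacobian difference and at most $r_k^2/2$ to the Taylor remainder. By (P1),

$$\mathrm{Fresh}_\sigma\text{ is }\frac3{\sigma^2}\text{-zCDP},\qquad \mathrm{Carry}_k\text{ is }\frac{3r_k^2}{\sigma^2}\text{-zCDP}.\tag{1}$$

In particular, $\mathrm{Fresh}_{\sigma'}$ is $(9\sqrt\iota/\sigma',e^{-3\iota})$-DP. An attempt makes at most $\iota$ such *precise* calls, at total cost $(\varepsilon/(4\iota),e^{-2\iota})$.

**Lemma A.1.** *Let $\nu_D$ be finite measures of total mass at least $\omega$. Suppose that $\nu_D(E)\le e^{\varepsilon'}\nu_{D'}(E)+\delta'$ for all neighbors and all events, where $\varepsilon'\le1$. Then sampling from the normalization of $\nu_D$ is $(2\varepsilon',4\delta'/\omega)$-DP.*

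*Proof.* The masses $Y,Y'$ of $\nu_D,\nu_{D'}$ satisfy $Y'/Y\le e^{\varepsilon'}+\delta'/\omega$. Hence

$$\frac{\nu_D(E)}Y\le e^{\varepsilon'}\frac{Y'}Y\frac{\nu_{D'}(E)}{Y'}+\frac{\delta'}\omega\le e^{2\varepsilon'}\frac{\nu_{D'}(E)}{Y'}+\frac{(e+1)\delta'}{\omega}.\qquad\square$$

**Lemma A.2.** *Let $P,P'$ be the laws of a $z$-zCDP mechanism on neighbors. For every function $V$ with values in $[0,1]$,*
$$\kappa^{-1}\log\mathbb E_Pe^{\kappa V}\le\kappa^{-1}\log\mathbb E_{P'}e^{\kappa V}+2\sqrt{z/\kappa}.$$

*Proof.* We may assume $0<z<\kappa$. Put $H=e^{\kappa(V-1)}\in[e^{-\kappa},1]$. For $t>1$, Hölder's inequality, used as in Mironov (2017), gives

$$\mathbb E_PH\le e^{(t-1)z}(\mathbb E_{P'}H)^{1-1/t}\le e^{tz+\kappa/t}\,\mathbb E_{P'}H .$$

Take $t=\sqrt{\kappa/z}$. $\square$

### A.1 Algorithm 1

There are at most $4/\eta$ calls to Fresh. Every other iteration releases two sums of sensitivity $2\eta$ with noise variance $\sigma^2\eta$, and is therefore $4\eta/\sigma^2$-zCDP. The total is at most $28/(\eta\sigma^2)$. By (P1) with $t=\iota$, this gives $(\varepsilon/2,\delta)$-DP.

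### A.2 Algorithm 2

Let $B=T\prod_{k=0}^L(8M/\omega_k)$. Since $M^L\le N$, $T\le5MN$ and $1/\zeta\le M$, we have $B\le(MN)^{O(J)}$ with an absolute implied constant. Also $\log(MN)\le\log(144C_0)+2\iota$. We can therefore fix $C_0$ so that

$$Be^{-\kappa}\le e^{-2\iota}.\tag{2}$$

Define

$$\bar\varepsilon=\frac{M^{3/2}}\sigma=\frac{\varepsilon\sqrt\eta}{160\iota^{3/2}},\qquad \varepsilon_k=\bar\varepsilon r_k,\qquad \delta_k=e^{-\kappa}\prod_{i<k}\frac{8M}{\omega_i}.$$

We claim that, for every fixed state:

- $\mathrm{Run}_k$, including its witness, is $(\varepsilon_k,\delta_k)$-DP;
- $\mathrm{Guess}_k$ is $(2\varepsilon_k,4\delta_k/\omega_k)$-DP.

The first statement implies the second. One trial is a fixed mixture of calls to $\mathrm{Run}_k$, and the law of $\mathrm{Guess}_k$ is the normalization of

$$\nu_D(E)=\omega_k\mathbf 1[\bot\in E]+(1-\omega_k)\Pr[\text{one trial returns a point in }E].$$

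So Lemma A.1 applies.

We prove the first statement by induction. It holds for $\mathrm{Run}_0$, which does not use the data. For $k\ge1$, (1) and (P1) show that $\mathrm{Carry}_k$ is $(\varepsilon_{k-1},e^{-\kappa})$-DP, because

$$3\sqrt{3\kappa}\,r_k/\sigma\le\sqrt M\,r_k/\sigma=\varepsilon_{k-1}.$$

Each of the $M$ rounds of $\mathrm{Run}_k$ is thus $(3\varepsilon_{k-1},5\delta_{k-1}/\omega_{k-1})$-DP. Since $3\varepsilon_{k-1}\sqrt M\le\bar\varepsilon\le1$, we can apply (P2) with $t=\kappa$. The resulting parameters are

$$12\varepsilon_{k-1}\sqrt{M\kappa}=M\varepsilon_{k-1}=\varepsilon_k,\qquad 5M\delta_{k-1}/\omega_{k-1}+e^{-\kappa}\le\delta_k .$$

This proves the claim.

Since $r_L>1/M$, $\mathrm{Fresh}_\sigma$ is likewise $(\varepsilon_L,e^{-\kappa})$-DP. Apply (P2) with $t=2\iota$ to the $T\le5/(\eta r_L)$ descent rounds, and add the calls to Run in the zoom. The parameters are at most

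$$12\varepsilon_L\sqrt{2T\iota}+2\bar\varepsilon\le40\bar\varepsilon\sqrt{\iota/\eta}=\frac\varepsilon{4\iota},$$
$$\frac{5T\delta_L}{\omega_L}+2\delta_L+e^{-2\iota}\le Be^{-\kappa}+e^{-2\iota}\le2e^{-2\iota}.$$

With the precise calls, an attempt is $(\varepsilon/(2\iota),3e^{-2\iota})$-DP. The $\iota$ attempts together are $(\varepsilon/2,\delta)$-DP.

### A.3 Algorithm 3

Put $z_k=24r_k^2/\sigma^2$ and $\Delta_k=8\sqrt{z_k/\kappa}=\sqrt{z_k}/(2\mu)$. We claim that $\mathrm{Run}_k$, including its two states, is $z_k$-zCDP, and that $U_k$ and $V_k$ have sensitivity at most $\Delta_k$.

At level 0 these objects do not depend on the data. Suppose the claim holds at level $k-1$. By (P3), the draw in $\mathrm{Guess}_{k-1}$ is $\sqrt{z_{k-1}}$-DP, so $\mathrm{Guess}_{k-1}$ is $\frac32z_{k-1}$-zCDP. The zCDP parameter of $\mathrm{Run}_k$ is then at most

$$2\big(3r_k^2/\sigma^2+\tfrac32z_{k-1}\big)=z_k .$$

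By Lemma A.2, the sensitivity of $U_k$ is at most $\frac43(\Delta_{k-1}+2\sqrt{z_k/\kappa})=\Delta_k$. The same bound holds for the minimum $V_k$. This proves the claim.

A descent round has zCDP parameter at most $3/\sigma^2+z_L/8+\frac32z_L\le72/\sigma^2$, and $T\le10/\eta$. So the descent is $(81\sqrt{\iota/\eta}/\sigma,\ e^{-\iota})$-DP.

A zoom draw normalizes the measure $e^{\kappa(V_{k-1}-1)}d\Pi_k(s')$, whose mass is at least $e^{-\kappa}$. The law $\Pi_k(s')$ is $(3\sqrt{2\kappa z_k},e^{-2\kappa})$-DP. The weight lies in $[0,1]$, and between neighbors it changes by a factor of at most $e^{\kappa\Delta_{k-1}}=e^{4\sqrt{\kappa z_k}}$. Lemma A.1, with $\varepsilon'=9\sqrt{\kappa z_k}\le1$, shows that the draw is $(18\sqrt{\kappa z_k},4e^{-\kappa})$-DP. Summing over $k$ gives $(177\sqrt\kappa/\sigma,\ 4Le^{-\kappa})$.

By the choice of $\sigma$, the descent and the draws together have first parameter at most $\varepsilon/4$. Adding the precise calls gives $(\varepsilon/2,\delta)$-DP. This completes the proof of Theorem 4.1. $\square$

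## B Technical Lemmas

With probability at least $1-Qe^{-\iota}\ge1-\rho/2$, every $\hat n_q$ is within $4\iota/\varepsilon$ of $|D_q|$. All utility arguments condition on released sizes with this property. Then

$$\big||D_I|/\hat n_I-1\big|\le4\iota/N\le\eta^2\quad\text{for every } I.$$

It follows that $\|f-\Gamma\|_\infty\le\eta^2$ everywhere, that $|f_j|\le1$, and that each coordinate of $F$ is 1-smooth.

For $u\in\mathbb R^J$, put $\Phi_u=\ell+g(f+u)$. Since $g$ is 1-Lipschitz,

$$|\Phi_u-\Phi_{u'}|\le\|u-u'\|_\infty,\qquad|\Phi_0-\Phi|\le\eta^2,\qquad\Phi_0(\theta_0)-\inf\Phi_0\le3.\tag{3}$$

In particular, replacing $u$ by $u'$ changes the decrease between two points by at most $2\|u-u'\|_\infty$.

**Lemma B.1.** *Let $t\ge\iota$. A value noise $\mathsf Z(\sigma)$ has $\ell_\infty$ norm at most $3\sigma\sqrt t/n$, and a Jacobian noise has all row norms at most $3\sigma\sqrt{d+t}/n$. Each bound fails with probability at most $e^{-t}$.*

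*Proof.* Each row is an isotropic Gaussian with standard deviation at most $\sigma/n$. By Gaussian concentration, its norm exceeds $(\sigma/n)(\sqrt d+2\sqrt t)$ with probability at most $e^{-2t}$. Take a union bound over at most $J+1\le e^t$ rows. For values, use $d=1$. $\square$

Let $\operatorname{drop}(\theta)=\max_{\|w\|\le\eta}\{\Phi(\theta)-\Phi(\theta+w)\}$.

**Lemma B.2.** *Let $s=(\theta,v,A)$ have $\operatorname{err}(s)\le\eta$ and offset $u$.*

1. *If $\|w\|\le\eta$, then $|\Phi_u(\theta)-\Phi_u(\theta+w)-m_s(w)|\le3\eta^2$.*
2. *If $\|u\|_\infty\le\eta^2$, then $|\operatorname{drop}(\theta)-\pi(s)|\le8\eta^2$.*
3. *Any point with $\operatorname{drop}(\theta)<b\eta$ is $(2b,\eta)$-stationary.*

*Proof.* Every coordinate of $F(\theta+w)-F(\theta)-Aw$ is at most $\frac32\eta^2$ in absolute value. This error enters once through $\ell$ and once through $g$, which gives part 1.

For part 2, (3) gives $|\Phi_u-\Phi|\le2\eta^2$, which adds $4\eta^2$ to the error in part 1. The inexact maximization adds $\eta^2$.

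For part 3, minimize $\Phi(\theta+w)+b\|w\|^2/\eta$ over $\|w\|\le\eta$. Every boundary value exceeds the value at $0$, so a minimizer $w$ is interior. Then $-2bw/\eta\in\partial\Phi(\theta+w)$. $\square$

For Algorithms 2 and 3, let $\xi=\eta/(2M\iota)$. We call a measurement *accurate* in the following cases.

- $\mathrm{Fresh}_\sigma$ returns $s$ with $\operatorname{err}(s)\le\xi$ and $\|u(s)\|_\infty\le\xi$.
- $\mathrm{Carry}_k$ takes $s$ to $\tilde s$ with $\operatorname{err}(\tilde s)\le\operatorname{err}(s)+\xi$ and $\|u(\tilde s)-u(s)\|_\infty\le(\operatorname{err}(s)+\xi)r_k$.
- $\mathrm{Fresh}_{\sigma'}$ returns $s$ with $\operatorname{err}(s)\le\eta$ and $\|u(s)\|_\infty\le\eta^2/8$.

A zoom draw of Algorithm 3 is accurate if it satisfies the condition for $\mathrm{Carry}_k$ from $s'$.

For Carry, we have $u(\tilde s)-u(s)=(\bar A-\nabla f(\theta))w+\mathsf Z(\sigma r_k)$. Suppose that

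$$3\sigma\sqrt{d+2\kappa}\le n\xi,\qquad24\sigma'\sqrt{3\iota}\le n\eta^2,\qquad3\sigma'\sqrt{d+3\iota}\le n\eta.\tag{4}$$

By Lemma B.1, given the past, a call to $\mathrm{Fresh}_\sigma$ or Carry is then inaccurate with probability at most $2e^{-2\kappa}$. A precise call is inaccurate with probability at most $2e^{-3\iota}$.

**Lemma B.3.** *Consider an attempt of Algorithm 2 or 3. Suppose that all measurements and zoom draws are accurate, and that every step taken by $\mathrm{Run}_0$ in the descent starts from an open state. Then the attempt reaches the zoom. If the zoom finishes, its final state has $\operatorname{err}(s)\le\eta$ and $\|u(s)\|_\infty\le\eta^2$.*

*Proof.* The matrix of a state used at level $k$ comes from one call to $\mathrm{Fresh}_\sigma$, followed by $L-k$ carries or zoom draws. Its error is therefore at most $(L-k+1)\xi\le\eta$. Since $(L+1)\xi\le\eta/(2M)$, every carry or draw at a level $k\ge1$ satisfies

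$$\|u(\tilde s)-u(s)\|_\infty\le\frac{\eta r_k}{2M}=\frac{\eta r_{k-1}}2.\tag{5}$$

*Descent.* We claim that if $\mathrm{Run}_k(s)$ returns $\theta^+$ during the descent, then

$$\Phi_{u(s)}(\theta)-\Phi_{u(s)}(\theta^+)\ge\big(a-3(k+1)\eta\big)r_k.\tag{6}$$

For $k=0$, this follows from Lemma B.2(1). For $k\ge1$, the move from $\theta^i$ to $\theta^{i+1}$ is made by $\mathrm{Run}_{k-1}(s_i')$ for some $s_i'\in G_{k-1}(s_i)$. By (5) and the radius of the grid,

$$\|u(s_i')-u(s)\|_\infty\le\tfrac32\eta r_{k-1}.$$

By induction and (3), that move decreases $\Phi_{u(s)}$ by at least $(a-3k\eta-3\eta)r_{k-1}$. Summing over the $M$ moves proves (6).

The fresh state of a descent round has offset at most $\xi\le\eta r_L/2$. Every guess around it thus has offset at most $\frac32\eta r_L$. By (6) and (3), a round that returns a point decreases $\Phi_0$ by at least

$$\big(a-3(L+2)\eta\big)r_L=\eta r_L .$$

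So $T$ such rounds would decrease $\Phi_0$ by at least 4, contradicting (3).

*Zoom.* We show that the state at level $k$ has $\|u(s)\|_\infty\le\eta r_k$. This holds for $k=L$. Suppose it holds at a level $k\ge1$. Then some value in $G_k(s)$ is within $\eta r_{k-1}/8$ of $f(\theta)$. The chosen state therefore satisfies

$$\|u(s')\|_\infty\le\eta r_{k-1}/8+2\cdot\eta^2/8\le\eta r_{k-1}/2 .$$

By (5), the next state has offset at most $\eta r_{k-1}$. At level 0 the bound is $\eta^2$. $\square$

## C Missing Details from Section 5

### C.1 Proof of Theorem 5.2(a)

At any fixed iteration, the errors in $v_t$ and $A_t$ are sums of independent noises, with total variance parameter at most $2\sigma^2$. There are at most $4N$ iterations. By Lemma B.1 at level $\iota$, with probability at least $1-8Ne^{-\iota}\ge1-\rho/2$, every iteration satisfies

$$\|u(s_t)\|_\infty\le\frac{136\,\iota}{N\sqrt\eta},\qquad\operatorname{err}(s_t)\le\frac{136\sqrt{\iota(d+\iota)}}{N\sqrt\eta}.$$

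Take $\eta=C[(\sqrt{d\iota}/N)^{2/3}+(\iota/N)^{2/5}]$ for a large absolute constant $C$, rounded up to the reciprocal of an integer. The two bounds are then at most $\eta^2$ and $\eta$, respectively.

By Lemma B.2(1) and (3), each open step decreases $\Phi_0$ by at least $(6-3-2)\eta^2=\eta^2$. The total decrease is at most 3, so a blocked state occurs within $4/\eta^2$ iterations. By Lemma B.2(2), its point has drop less than $14\eta^2$. By Lemma B.2(3), that point is $(28\eta,\eta)$-stationary. $\square$

### C.2 Proof of Theorem 5.2(b)

**Choice of $\eta$.** The first condition in (4) reads

$$\eta^{3/2}\ge960(M\iota)^{5/2}\sqrt{d+2\kappa}\,/N .$$

Since $M,\kappa=O(J\iota)$, and we may assume $\sqrt d\le N$, all of (4) holds for some $\eta=\tilde O(J^2(\sqrt d/N)^{2/3}+N^{-1/2})$. The second condition in (4) also ensures $\eta^2\ge4\iota/N$.

**Number of operations.** Let $t_k$ be the supremum over states of the expected number of measurements and step computations in $\mathrm{Run}_k$. The procedure $\mathrm{Guess}_k$ makes at most $1/\omega_k$ trials in expectation. Hence $t_0=1$ and $t_k\le M(1+t_{k-1}/\omega_{k-1})$, which gives $t_k\le\prod_{i<k}(2M/\omega_i)$. The expected number of operations in an attempt is therefore at most

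$$T(1+t_L/\omega_L)+\sum_{k=1}^L(1+t_k)+1\le B .$$

This proves the stated operation count. Summing the conditional probabilities of inaccuracy over the calls, and using (2), shows that all measurements in an attempt are accurate except with probability

$$2Be^{-2\kappa}+2\iota e^{-3\iota}\le2e^{-2\iota}.$$

This includes the measurements in discarded trials.

**Following a failure.** Call $s$ *$k$-trapped* if, for every $s'\in G_k(s)$, the call $\mathrm{Run}_k(s')$ returns a point with probability at most $\zeta$. For the fixed $D$ and $W$, this is a deterministic property of $s$.

If $s$ is not $k$-trapped, one trial of $\mathrm{Guess}_k(s)$ succeeds with probability $b\ge\zeta/|G|$. Then

$$\Pr[\mathrm{Guess}_k(s)=\bot]=\frac{\omega_k}{\omega_k+(1-\omega_k)b}\le\frac{\omega_k|G|}\zeta .$$

The right side equals $\zeta/T$ for $k=L$ and $\zeta/M$ for $k<L$. Each of the following $2L+1$ events therefore has probability at most $\zeta$, with no conditioning on accuracy.

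- The descent enters the zoom at a state that is not $L$-trapped.
- At zoom level $k$, the call $\mathrm{Run}_k(s')$ gives a witness that is not $(k-1)$-trapped.
- At zoom level $k$, the state is $k$-trapped but $\mathrm{Run}_k(s')$ returns a point.

The first two bounds are union bounds over $T$ and $M$ calls to Guess. The third is the definition of a trapped state.

Suppose that none of these events occurs and that all measurements are accurate. This fails with probability at most $1/4+2e^{-2\iota}<1/e$. By Lemma B.3, the attempt reaches the zoom. By induction on the levels, the zoom ends at a 0-trapped state $s$. This state is blocked, because $s\in G_0(s)$ and $\mathrm{Run}_0$ is deterministic.

Lemmas B.3 and B.2(2) now give $\operatorname{drop}(\theta)<(a+8\eta)\eta$. A second application of Lemma B.2(2) shows that the test accepts.

**Repetition.** Some attempt accepts, except with probability $e^{-\iota}$. All tests are accurate, except with probability $2\iota e^{-3\iota}$. These probabilities sum to at most $\rho/2$. A point accepted by an accurate test has drop less than $(a+24\eta)\eta$, so it is $(2a+48\eta,\eta)$-stationary. Finally, $a=O(\iota\eta)$. $\square$

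### C.3 Proof of Theorem 5.2(c)

**Choice of $\eta$.** Here $M=2$ and $\sqrt\kappa=O(J+\iota)$. So (4) holds for some

$$\eta=\tilde O\bigg(\Big(\frac{\sqrt d+J}N\Big)^{2/3}+\frac{J(\sqrt d+J)}N+\frac1{\sqrt N}\bigg).$$

This is of the claimed order, because

$$(J/N)^{2/3}=(J^2/N)^{1/3}(N^{-1/2})^{2/3}\le J^2/N+N^{-1/2}.$$

**Descent.** Given the past, the following bounds hold.

- The Laplace noise of a round exceeds $1/4$ in absolute value with probability $e^{-\mu/4}$. Otherwise, continuing implies $V_L(s)\le3/4$, and entering the zoom implies $V_L(s)>0$.
- If $V_k(s)\le15/16$, then $\mathrm{Guess}_k(s)$ draws a state with $U_k=1$ with probability at most $17^Je^{-\mu/16}\le e^{-3\iota}$.
- If $k\ge1$ and $U_k(s')<1$, then $\mathbb E_{\Pi_k(s')}e^{\kappa V_{k-1}}<e^{7\kappa/8}$. By Markov's inequality, $\mathrm{Run}_k(s')$ creates a state with $V_{k-1}>15/16$ with probability at most $2e^{-\kappa/16}$.

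The descent makes at most $T2^{L+1}\le10/\eta^2$ calls of each of five kinds: Fresh, the Laplace comparison, Guess, Run and Carry. That is at most $3N$ calls. Each has an exceptional outcome, as listed above or through inaccuracy, with probability at most $2e^{-3\iota}$. So none occurs, except with probability $6Ne^{-3\iota}\le e^{-2\iota}$.

In that case, induction down the levels shows that every call to $\mathrm{Run}_k$ starts from a state with $U_k<1$. In particular, every step starts from an open state. By the descent part of Lemma B.3, the zoom is reached, and it starts with $V_L(s)>0$.

**Zoom.** Suppose $V_k(s)>0$, where $k\ge1$. Then every grid state has positive score, and so

$$\mathbb E_{\Pi_k(s')}e^{\kappa V_{k-1}}>e^{\kappa/8}.$$

The reweighted draw thus has $V_{k-1}=0$ with probability at most $e^{-\kappa/8}$. Reweighting multiplies any probability by at most $e^\kappa$, so the draw is inaccurate with probability at most $2e^{-\kappa}$. Including the precise calls, the failure probability over all levels is at most $5\iota e^{-3\iota}\le e^{-2\iota}$.

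Outside an event of probability $2e^{-2\iota}\le\rho/2$, the final state therefore has $V_0(s)>0$, which means that it is blocked. By Lemmas B.3 and B.2, its point is $(2a+16\eta,\eta)$-stationary. $\square$

### C.4 Proof of Theorem 5.3

Let $m=\lfloor1/\varepsilon\rfloor$ and $b=\frac1{16}\sqrt{m/n}$. Since $1/(2N)\le m/n\le1/4$, we have $\alpha<b\le1/32$. All functions below depend only on the first coordinate $t$ of $\theta$, and $\theta_0=0$.

Let $\psi$ be the odd function with $\psi'(t)=\min\{1,(2-|t|)_+\}$, so that $|\psi|\le3/2$. Records are bits $x\in\{0,1\}$, and

$$p_1(\theta;x)=\frac{1+x}4+2b\,\psi(t)\in\Big[\frac5{32},\frac{19}{32}\Big],\qquad p_2=1-p_1 .$$

These predictions come from $\tau=1$ and the logits $h_y=\log p_y$, which are Lipschitz and smooth with absolute constants.

The loss ignores the record. Its derivative is $-b$ for $t\le1$ and $b-2b\psi'(t)$ for $t\ge1$. It is Lipschitz and smooth, and its gap is at most $2b$. The single constraint says that the average of $p_1$ is at most $1/4$, and $\Lambda=[0,1]$. For a dataset with mean $\bar x$,

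$$\Phi(\theta)=\ell(\theta)+\big(\bar x/4+2b\,\psi(t)\big)_+ .$$

Let $D$ consist of zeros, and let $D'$ contain exactly $m$ ones. The expression in parentheses changes sign only at $t^*=0$ for $D$, and only at $t^*=-32b\in[-1,0)$ for $D'$. In both cases $\Phi$ has slope $-b$ to the left of $t^*$ and slope $b$ to the right. Hence

$$\Phi(\theta)=b\,|t-t^*|+\text{constant}.$$

Since $\alpha<b$, a point is $(\alpha,\alpha)$-stationary only if $|t-t^*|\le\alpha$. The sets $E$ and $E'$ of such points for $D$ and $D'$ are therefore disjoint. If an algorithm succeeded with probability at least $5/6$ on both datasets, group privacy would give

$$\frac56\le\Pr_D[E]\le e^{m\varepsilon}\big(\Pr_{D'}[E]+m\delta\big)\le e\Big(\frac16+\frac1{10}\Big)<\frac56 ,$$

a contradiction. $\square$

### C.5 Regularity and Normalization

Suppose each logit is $G_h$-Lipschitz and $\beta_h$-smooth. We have $\nabla p_y=\tau p_y(\nabla h_y-H)$, where $H=\sum_{y'}p_{y'}\nabla h_{y'}$. Hence $\sum_y\|\nabla p_y\|\le2\tau G_h$. So $p$ is $2\tau G_h$-Lipschitz into $\ell_1$, and $H$ is $(\beta_h+2\tau G_h^2)$-Lipschitz. It follows that

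$$\sum_y\|\nabla p_y(\theta;x)-\nabla p_y(\theta';x)\|\le(2\tau\beta_h+6\tau^2G_h^2)\|\theta-\theta'\| .$$

The Frobenius norm is at most the sum of the row norms. Thus $\nabla\phi$ is bounded and Lipschitz, with constants that do not depend on $K$, $Q$ or $J$.

Let $R\ge1$ bound $\|\lambda\|_1$ on $\Lambda$. Replacing $(\ell,\Lambda,c,\gamma)$ by $(\ell/S,\ \Lambda/R,\ Rc/S,\ R\gamma/S)$ divides $\Phi$ by $S$. For a large enough $S$, this gives the last two normalizations of Section 3. Substituting $\theta=\tilde\theta/S'$ for a large enough $S'$ gives the first.

Both $S$ and $S'$ depend only on problem constants. An $(\alpha,\nu)$-stationary point of the normalized problem corresponds to an $(SS'\alpha,\ \nu/S')$-stationary point of the original problem. $\square$
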